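\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nor}{\mathrm{N}}

\begin{document}
\title{Exact Sampling at Optimal Cost for a Bayesian Hierarchical General Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the normal hierarchical linear model with an arbitrary prior on the regression coefficients and two unknown precisions ranging over a compact rectangle. Its block Gibbs sampler is geometrically ergodic, but can need exponentially many iterations even when the data come from the model. We show that the conditional draw on which the Gibbs sampler is built can instead be used to produce exact, independent draws from the posterior. The algorithm is exact for every design, data set and prior on the coefficients. It uses no drift or minorization constants and never evaluates that prior or the marginal likelihood. For $N$ observations from the model, it makes $O(N)$ conditional draws on average, and no algorithm based on these draws achieves a smaller order. This yields fixed-width intervals with guaranteed coverage, also at optimal cost. Two is the largest number of precisions for which linear cost is possible in general: with $d\ge3$ of them the cost is $N^{d/2}$ up to logarithmic factors.
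\end{abstract}

\section{Introduction}\label{sec:intro}

Many hierarchical posteriors become much easier to simulate once a few variance parameters are fixed. The standard case is the general linear model. Let $y$ be a vector of $N$ responses, let $X$ and $Z$ be arbitrary known matrices of sizes $N\times p$ and $N\times k$, and write $\lambda=(\lambda_R,\lambda_D)$. We consider
\begin{equation}\label{eq:hier}
\begin{split}
y\mid\beta,u,\lambda&\sim \Nor_N(X\beta+Zu,\lambda_R^{-1}I_N),\\
\beta\mid u,\lambda&\sim\nu,\\
u\mid\lambda&\sim\Nor_k(0,\lambda_D^{-1}I_k),\\
\lambda&\sim f .
\end{split}
\end{equation}
Here $\nu$ is \emph{any} probability measure on $\mathbb R^p$. The density $f$ is supported on $\Lambda=[\lambda_-,\lambda_+]^2$, with $0<\lambda_-<\lambda_+<\infty$, and is bounded away from zero and infinity there. Put $\xi=(u^T,\beta^T)^T$ and let $\pi$ be the posterior of $(\xi,\lambda)$.

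Johnson and Jones (2010) studied this hierarchy with $X^TZ=0$, a finite normal mixture for $\nu$, and untruncated gamma mixtures for the precisions. They gave conditions for geometric ergodicity of the Gibbs sampler that alternates between $\xi$ and $\lambda$. Their purpose was to make inference from the simulation as trustworthy as inference from a random sample of the posterior. Geometric ergodicity achieves this in the limit of long runs, but the limit can be remote. In Section~\ref{sec:example} a mixture of two normal priors makes the Gibbs sampler need $e^{cN}$ iterations on data from the model.

We therefore ask for the random sample itself. Suppose that we can perform the main step of the Gibbs sampler, a draw from $\xi\mid\lambda,y$. How many such draws does one exact draw from $\pi$ require? We show that the answer is of order $N$. Theorem~\ref{thm:main} gives one algorithm that is exact for all $X$, $Z$, $\nu$ and $y$, and whose average cost on data from the model is at most $CN$. The constant does not depend on $X$, $Z$, $p$, $k$ or $\nu$, so the modes of the posterior play no role. Theorem~\ref{thm:lower} gives a matching lower bound, which applies to approximate sampling as well.

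Three lines of earlier work bear on this question. The first concerns the Gibbs sampler. Geometric ergodicity has been extended by Rom\'an and Hobert (2012, 2015), Abrahamsen and Hobert (2017) and de la Cruz and Humeniy (2026). Bounds that remain useful as the model grows are given by Jin and Hobert (2022) and Ascolani and Zanella (2024) for structured designs. By Section~\ref{sec:example}, no such bound holds for general $\nu$.

The second concerns exact simulation. When the marginal likelihood of $\lambda$ can be evaluated, one can work with it directly, as in Wolfinger and Kass (2000). For general $\nu$ it is an intractable $p$-dimensional integral. Flegal and Herbei (2012) obtained exact draws for a one-way random effects model from its Gibbs sampler. Their method needs explicit drift and minorization constants, and its expected running time is infinite (see their Remark 3). The method of Lee, Doucet and {\L}atuszy\'nski (2014) has finite expected cost but needs a known uniform minorization.

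The third, and the closest in its access to the model, estimates normalizing constants of a one-parameter exponential family from samples (Huber, 2015; Kolmogorov, 2018; Harris and Kolmogorov, 2020). In our scaling these results give cost of order $N$, up to logarithms, for one precision. Applied along each line of a grid, they give approximate answers for two precisions at cost about $N^{3/2}$. We obtain exact draws and show that the second precision changes the cost only by a constant factor.

Section~\ref{sec:samplers} describes the samplers that we compare. Section~\ref{sec:exact} constructs the exact sampler and shows that it is optimal. Section~\ref{sec:interval} treats interval estimation and Section~\ref{sec:example} gives the slow Gibbs sampler. The longer proofs are in the appendix.

\section{The Samplers}\label{sec:samplers}

Define
\[
v_1(\xi)=\|y-X\beta-Zu\|^2,\qquad v_2(\xi)=\|u\|^2,\qquad V=v_1+v_2 .
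\]
The function $V$ is the drift function of Johnson and Jones (2010). For every $\lambda\in(0,\infty)^2$, the law of $\xi$ given $\lambda$ and $y$ is
\[
P_\lambda(d\xi)=H(\lambda)^{-1}\exp\{-(\lambda_Rv_1+\lambda_Dv_2)/2\}\,\nu(d\beta)\,du .
\]
The normalizing constant $H$ is finite and decreasing in each coordinate. The density of $y$ given $\lambda$ is a numerical constant times $\lambda_R^{N/2}\lambda_D^{k/2}H(\lambda)$.

A \emph{call} at $\lambda$ returns an independent draw from $P_\lambda$. An \emph{algorithm} is given $y$, $X$, $Z$ and $f$, and learns about $\nu$ only through calls. It may place them adaptively anywhere in $(0,\infty)^2$, and may use real arithmetic and uniform random variables freely. Its \emph{cost} is the expected number of calls. The Gibbs sampler is an algorithm in this sense, with one call per iteration, because the law of $\lambda$ given $\xi$ and $y$ does not involve $\nu$.

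Our construction uses only the exponential form of $P_\lambda$, so we work more generally. Let $d\ge2$, let $\mu$ be an unknown nonzero $\sigma$-finite measure, and let $T$ be a known statistic with values in $\mathbb R^d$. Set
\[
\psi(\theta)=\log\int e^{\theta\cdot T}d\mu,\qquad Q_\theta(d\xi)=e^{\theta\cdot T(\xi)-\psi(\theta)}\mu(d\xi).
\]
Assume that $\psi$ is finite on a neighborhood of $[-\rho,1+\rho]^d$ for a known $\rho\in(0,1]$. A call now returns a draw from $Q_\theta$. The target is
\begin{equation}\label{eq:general}
\pi(d\theta,d\xi)\propto w(\theta)e^{\theta\cdot T(\xi)}\,d\theta\,\mu(d\xi),\qquad\theta\in[0,1]^d ,
\end{equation}
where $w$ is a known positive $C^2$ function. Let $n\ge1$ be any number such that
\begin{equation}\label{eq:w}
|\partial_j\log w|\le n\quad\text{and}\quad\partial_j^2\log w\ge-n\qquad\text{on }[0,1]^d,\quad j=1,\dots,d .
\end{equation}
Finally, define
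\[
M=\max_j\sup_{[-\rho,1+\rho]^d}|\partial_j\psi|,\qquad\kappa=1+M/n .
\]
These two numbers enter our cost bounds, but the algorithm does not know them. A single hyperparameter is covered by taking $d=2$ and $T_2=0$.

The positive constants $C$ and $c$ may change from line to line. For \eqref{eq:general} they are computable from $d$ and $\rho$ alone. For \eqref{eq:hier} they depend only on $\Lambda$ and the bounds on $f$.

\section{Exact Sampling}\label{sec:exact}

\subsection{Establishing Exactness}

We first reduce the problem to a grid. Let $L=2^J$ be the least power of two with $L\ge\max\{\sqrt n,4/\rho\}$. Define
\[
t_i=\chi\Bigl(\frac i{L-1}\Bigr),\quad i=0,\dots,L-1,\qquad\text{where }\chi(s)=3s^2-2s^3 .
\]
For $x\in G=\{0,\dots,L-1\}^d$ let $\theta_x=(t_{x_1},\dots,t_{x_d})$. These points divide $[0,1]^d$ into rectangular cells. Let $O_x$ be the union of the cells having $\theta_x$ as a vertex, and put
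\[
a_x=\mathrm{vol}(O_x)\,w(\theta_x),\qquad r_x=a_xe^{\psi(\theta_x)-\psi(0)},\qquad S=\sum_{x\in G}r_x .
\]
The $a_x$ are known, while the $r_x$ and $S$ are not.

\begin{proposition}\label{prop:grid}
There is a rejection sampler for \eqref{eq:general} in which each proposal uses one call and one draw from the distribution $(r_x/S)_{x\in G}$. Its acceptance probability is at least $c\kappa^{-d}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:grid}.\end{proof}

Two tools are needed to sample from $(r_x/S)$. The first is annealed importance sampling (Neal, 2001), together with its reversal (Crooks, 1999).

\begin{proposition}\label{prop:weights}
For each $x$ one can simulate positive random variables $R_x$ and $R_x^*$, at cost at most $C\kappa n$, such that
\[
\E\,g(R_x^*)=r_x^{-1}\E[R_x\,g(R_x)]\qquad\text{for all measurable }g\ge0 .
\]
Moreover, $\E[r_x/R_x]\le C_0$ and $\E[R_x^*/r_x]\le C_0$ for a constant $C_0\ge1$.
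\end{proposition}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

We can afford only a bounded expected number of these estimates, so we must decide where to use them. Give each $x$ the priority $r_x/U_x$, where the $U_x$ are independent uniform variables. Such priorities appear in Duffield, Lund and Thorup (2007) and are a variant of the Gumbel-max method (Maddison, Tarlow and Minka, 2014). Chen and Ghahramani (2016) proposed finding the highest priority by successive elimination, which gives approximate samples. Our second tool does this at a cost comparable to the size of the grid.

\begin{proposition}\label{prop:search}
There is a procedure \textsc{Search} that takes $U\in(0,1]^G$ and returns $\hat x\in G$, at cost at most $C\kappa n^{d/2}$ for every input. When the $U_x$ are independent and uniform, it has the following properties.
\begin{enumerate}
\item $\Pr(r_{\hat x}/U_{\hat x}\le\varepsilon S)\le C\varepsilon^{1/3}$ for all $\varepsilon>0$.
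\item Let $\omega_x(t)$ be the probability that $\hat x=x$ when $U_x$ is replaced by $t$. There is a constant $\varepsilon_0\in(0,1)$ such that $\omega_x(t)\ge1/2$ for all $x$ and all $0<t\le\varepsilon_0r_x/S$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:search}.\end{proof}

\textsc{Search} makes errors with unknown probabilities. The key point is that their effect can be cancelled exactly. By a \emph{trial} we mean the following: draw $U$, run \textsc{Search}, simulate a fresh $R_{\hat x}$, and return $\hat x$ and $W=R_{\hat x}/U_{\hat x}$.

For $x\in G$ and $s>0$ we also define a coin. Simulate $t=U'R_x^*/s$ with $U'$ an independent uniform variable. If $t>1$, report tails. Otherwise run \textsc{Search} on a fresh uniform vector with its $x$th entry replaced by $t$, and report heads if it returns $x$. Let $q(x,s)$ be the probability of heads.

\begin{lemma}\label{lem:identity}
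With $c_1=\varepsilon_0/(8C_0)$, for all $x$ and $s$,
\[
\Pr(\hat x=x,\ W>s)=\frac{r_x}{s}\,q(x,s)\qquad\text{and}\qquad q(x,s)\ge c_1\min\{1,s/S\}.
\]
\end{lemma}
\begin{proof}
The probability on the left is $\int_0^1\omega_x(t)\Pr(R_x>st)\,dt$. By Proposition~\ref{prop:weights}, the density of $U'R_x^*/s$ at $t$ is
\[
s\,\E\bigl[I(R_x^*>st)/R_x^*\bigr]=\frac s{r_x}\Pr(R_x>st).
\]
This proves the identity. Next, $R_x^*\le2C_0r_x$ with probability at least $1/2$. If also $U'\le\varepsilon_0s/(2C_0S)$, then $t\le\varepsilon_0r_x/S<1$ and $\omega_x(t)\ge1/2$. Hence $q(x,s)\ge\frac14\min\{1,\varepsilon_0s/(2C_0S)\}$.
\end{proof}

To divide by $q(x,s)$ we use a Bernoulli factory.

\begin{lemma}\label{lem:factory}
Given coins with unknown probabilities of heads $b$ and $q>0$, where $b\le q/2$, one can toss a coin with probability $b/q$ using at most $228/q$ tosses on average.
\end{lemma}
\begin{proof}
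Choose one of the two coins at random and toss it, repeating until heads appears. The last coin is the $b$-coin with probability $z=b/(b+q)\le1/3$, and the expected number of tosses is at most $2/q$. This is the two-coin method of Gon\c calves, {\L}atuszy\'nski and Roberts (2017).

Huber (2016, Theorem 1) shows that if $A>1$ and $\epsilon>0$ are known and $Az\le1-\epsilon$, then an $Az$-coin can be made from at most $9.5A/\epsilon$ tosses of a $z$-coin on average. Thus a $2z$-coin takes at most 57. Following Nacu and Peres (2005), choose $i\ge1$ with probability $2^{-i}$ and report heads if $i$ tosses of the $2z$-coin are all heads. This has probability $\sum_{i\ge1}z^i=b/q$, and the mean of $i$ is 2.
\end{proof}

It remains to find a numerator $b$ that does not depend on $x$, although the scale $S$ is unknown. Lemma~\ref{lem:identity} gives $\Pr(W>s)\le S/s$. Propositions~\ref{prop:weights} and~\ref{prop:search} give
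\[
\Pr(W\le\varepsilon S)\le\Pr(r_{\hat x}/U_{\hat x}\le\varepsilon^{3/4}S)+\Pr(R_{\hat x}\le\varepsilon^{1/4}r_{\hat x})\le C\varepsilon^{1/4}.
\]
Let $\hat S$ be the largest value of $W$ in eight independent trials. For a computable constant $C_1\ge1$,
\begin{equation}\label{eq:Shat}
\Pr(\hat S\le s)\le C_1\min\{1,s/S\}^2,\qquad\Pr(\hat S>s)\le8S/s .
\end{equation}
Define
\[
b(s)=\frac{c_1}{2C_1}\Pr(\hat S\le s).
\]
We can toss a $b(s)$-coin by simulating a fresh $\hat S$. By \eqref{eq:Shat} and Lemma~\ref{lem:identity}, $b(s)\le q(x,s)/2$ for all $x$ and $s$. The sampler on the grid repeats the following round until it accepts.
\begin{enumerate}
\item Simulate $\hat S$ and denote its value by $s$.
\item Run a new trial, giving $(\hat x,W)$. Reject if $W\le s$.
\item Accept $\hat x$ with probability $b(s)/q(\hat x,s)$, using Lemma~\ref{lem:factory}.
\end{enumerate}

\begin{theorem}\label{thm:general}
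There is an algorithm that, for every $\mu$ as in Section~\ref{sec:samplers}, returns an exact draw from \eqref{eq:general} at cost at most $Cn^{d/2}(1+M/n)^{d+1}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:identity}, a round accepts the point $x$ with probability $r_x\E[b(\hat S)/\hat S]$. The accepted point therefore has law exactly $(r_x/S)$.

Let $\hat S'$ be an independent copy of $\hat S$. By symmetry and \eqref{eq:Shat}, $\Pr(\hat S'\le\hat S\le32S)\ge1/2-1/4$. So a round accepts with probability
\[
\frac{c_1}{2C_1}\E\Bigl[\frac S{\hat S}\,I(\hat S'\le\hat S)\Bigr]\ge\frac{c_1}{256\,C_1}.
\]
The expected number of tosses in step 3 is at most
\[
\E\sum_x\frac{r_x}{\hat S}\,q(x,\hat S)\,\frac{228}{q(x,\hat S)}=228\,\E[S/\hat S]\le228(1+C_1),
\]
again by \eqref{eq:Shat}. Given the past, each toss and each trial costs at most $C\kappa n^{d/2}$. Hence a draw from $(r_x/S)$ costs at most $C\kappa n^{d/2}$. Now apply Proposition~\ref{prop:grid}.
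\end{proof}

\subsection{Cost for the Linear Model}

We can now prove the main result. Let $\lambda^\circ=(\lambda_-/4,\lambda_-/4)$.

\begin{theorem}\label{thm:main}
There is an algorithm that returns an exact draw from the posterior of \eqref{eq:hier} for every $X$, $Z$, $\nu$ and $y$.
\begin{enumerate}
\item Its cost is at most $C\{N+\E[V(\xi)\mid\lambda^\circ,y]\}$.
\item If $y$ is generated from \eqref{eq:hier} given any $\lambda^*\in\Lambda$, then its cost, averaged over $y$, is at most $CN$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $k\le N$. Otherwise rotate $u$ so that the last $k-N$ columns of $Z$ vanish. The corresponding coordinates are independent $\Nor(0,\lambda_D^{-1})$ given everything else. They can be discarded, which decreases $V$, and redrawn at the end. We may also take $f$ constant on $\Lambda$ and then accept the result with probability $f(\lambda)/\sup f$.

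Write $\lambda=(\lambda_-,\lambda_-)+(\lambda_+-\lambda_-)\theta$. The posterior has the form \eqref{eq:general} with
\[
d=2,\qquad T=-\tfrac12(\lambda_+-\lambda_-)(v_1,v_2),\qquad w=\lambda_R^{N/2}\lambda_D^{k/2}.
\]
Condition \eqref{eq:w} holds for every $n\ge C_2N$, with $C_2\ge1$ known. Choose $\rho$ so that $[-\rho,1+\rho]^2$ maps into $[\lambda_-/2,2\lambda_+]^2$. Jensen's inequality under $P_\lambda$ gives
\begin{equation}\label{eq:jensen}
\tfrac14\min\{\lambda_R,\lambda_D\}\,\E[V\mid\lambda,y]\le\log\{H(\lambda/2)/H(\lambda)\}.
\end{equation}
Since $H$ is decreasing, it follows that $M\le C\Gamma$, where $\Gamma=\log\{H(\lambda^\circ)/H(2\lambda_+,2\lambda_+)\}$.

Make one call $\xi^\circ\sim P_{\lambda^\circ}$ and run the algorithm of Theorem~\ref{thm:general} with $n=C_2N+V(\xi^\circ)$. The output is exact for each value of $n$. We have $\E e^{-\lambda_+V(\xi^\circ)}\le e^{-\Gamma}$, so the event $V(\xi^\circ)\le\Gamma/(2\lambda_+)$ has probability at most $e^{-\Gamma/2}$. On this event $n\kappa^3\le CN(1+\Gamma)^4$, and off it $\kappa\le C$. Thus $\E[n\kappa^3]\le C\{N+\E V(\xi^\circ)\}$, which proves part 1.

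For part 2, monotonicity and \eqref{eq:jensen} give
\[
\E[V\mid\lambda^\circ,y]\le\frac{16}{\lambda_-}\log\frac{H(\lambda^\circ/2)}{H(\lambda^*)} .
\]
The likelihood ratio of $\lambda^\circ/2$ to $\lambda^*$ has mean one over $y$. Hence the ratio inside the logarithm has mean at most $(8\lambda_+/\lambda_-)^{(N+k)/2}$. Jensen's inequality and $k\le N$ finish the proof.
\end{proof}

\begin{example}
Let $\nu$ be a finite normal mixture. Johnson and Jones (2010) assume a bound $K$ on the value of $V$ at the mean of each normal component of $P_\lambda$. Within a component, the covariance matrices of $X\beta+Zu$ and $u$ are at most $\lambda_R^{-1}I_N$ and $\lambda_D^{-1}I_k$. Under their assumption, an exact draw therefore costs at most $C(N+k+K)$ for the data set at hand, however many components there are.
\end{example}

\begin{example}
If $\nu$ is log-concave, as with lasso priors or convex constraints, then every $P_\lambda$ is log-concave although $\pi$ need not be. Theorem~\ref{thm:main} reduces sampling from $\pi$ to $O(N)$ log-concave sampling problems on average. If each is solved only to total variation error $\epsilon$, then coupling the calls shows that the error of the output is at most $\epsilon$ times the cost. Here failure to halt is counted as an error.
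\end{example}

Theorem~\ref{thm:general} also covers generalized linear mixed models with $d$ normal random factors, since the likelihood can be absorbed into $\mu$. Our constants are large, and we claim optimality only for the order of the number of calls.

\subsection{Optimality}

The lower bounds are attained at a conjugate model. Let the \emph{reference model} be \eqref{eq:hier} with $X=I_N$, $Z=0$ and $\nu=\Nor_N(0,NI_N)$. Call $y$ \emph{ordinary} if $\|y\|\le2N$. For large $N$, data from the reference model are ordinary with probability at least $1/2$, by Markov's inequality.

\begin{theorem}\label{thm:lower}
There are $c,\delta>0$ such that the following holds for large $N$. Suppose that, for every $\nu$, the output of an algorithm is within $\delta$ of the posterior in total variation. Then its cost in the reference model is at least $cN$ for every ordinary $y$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

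To see what happens with more precisions, take $d$ independent copies of the reference model. Omit the random effects and give each copy its own error precision, uniform on $[\lambda_-,\lambda_+]$. This has the form \eqref{eq:general}, with $n$ and $M$ of order $N$ when all $d$ data vectors are ordinary. Theorem~\ref{thm:general} then gives cost $O(N^{d/2})$.

\begin{theorem}\label{thm:d}
Fix $d\ge3$. Suppose that an algorithm has total variation error at most $1/4$ for every joint prior on the $d$ coefficient vectors. Then, for large $N$ and ordinary data, its cost in the model just described is at least $c(N/\log N)^{d/2}$, where $c$ may depend on $d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

We have not closed this logarithmic gap for $d\ge3$. Finally, the restriction on the range of $\lambda$ cannot simply be removed from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:gamma}
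Fix $N$, let $X=I_N$ and $Z=0$, and give $\lambda_R$ an untruncated gamma prior. Suppose that an algorithm is exact for every $\nu$. Then its cost under $\nu=\Nor_N(0,\tau I_N)$, averaged over data from the model, tends to infinity with $\tau$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:gamma}.\end{proof}

An untruncated gamma mixture prior can still be handled approximately by restricting it to $\Lambda$. The total variation error is the posterior mass outside $\Lambda$, whose mean over the data is the prior mass outside $\Lambda$.

\section{Interval Estimation}\label{sec:interval}

Repeating the algorithm gives a random sample from $\pi$. The usual central limit theorem and the sample variance then apply to every $g$ with $\E_\pi g^2<\infty$, and there is no burn-in or batch size to choose. For bounded $g$ the coverage can be guaranteed without asymptotics, and we can identify the least cost of doing so.

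\begin{theorem}\label{thm:interval}
Let $0<\varepsilon<1$ and $0<\alpha\le1/4$.
\begin{enumerate}
\item For every $g$ with values in $[0,1]$, there is an algorithm returning $\bar g$ such that
\begin{equation}\label{eq:cover}
\Pr(|\bar g-\E_\pi g|\le\varepsilon)\ge1-\alpha
\end{equation}
for all $\nu$ and $y$. Its cost, averaged over data from the model, is at most $CN\varepsilon^{-2}\log(1/\alpha)$.
\item Let $N\ge C$ and $\varepsilon\le c$. For every ordinary $y$ there is such a $g$ for which any algorithm satisfying \eqref{eq:cover} for all $\nu$ costs at least $cN\varepsilon^{-2}\log(1/\alpha)$ in the reference model.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, average $g$ over $\lceil\log(2/\alpha)/(2\varepsilon^2)\rceil$ draws from Theorem~\ref{thm:main} and use Hoeffding's inequality. Part 2 is proved in Appendix~\ref{app:lower}.
\end{proof}

\section{A Bimodal Example}\label{sec:example}

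The Gibbs sampler for \eqref{eq:hier}, updating $\xi$ and then $\lambda$, is always uniformly ergodic. Indeed, every $P_\lambda$ with $\lambda\in\Lambda$ dominates the measure $H(\lambda_-,\lambda_-)^{-1}e^{-\lambda_+V/2}\nu(d\beta)\,du$. We now show how little this can mean for a run of realistic length.

Take $X=I_N$ and $Z=0$. Write $t=1/\lambda_R$, let $[t_-,t_+]$ be its range, and put $\Delta=(t_+-t_-)/4$. Use the prior
\[
\nu=\tfrac12\Nor_N(0,\Delta I_N)+\tfrac12\Nor_N(0,2\Delta I_N),
\]
and let $i\in\{1,2\}$ label its components. Set $s=\|y\|^2/N$. For large $N$, the law of large numbers shows that data from the model satisfy $s-2\Delta\in[t_-+\Delta,t_-+2\Delta]$ with probability at least $c$. Fix such a $y$.

The likelihood of $(i,t)$ is proportional to $\ell(t+i\Delta)$, where $\ell(z)=z^{-N/2}e^{-Ns/(2z)}$. Over the relevant range, $\log\ell(s)-\log\ell(z)$ lies between two constant multiples of $N(z-s)^2$. Both points $s-i\Delta$ are at least $\Delta$ from the ends of $[t_-,t_+]$. Hence each label has posterior probability at least $c$. Moreover, the event $A=\{t>s-3\Delta/2\}$ agrees with $\{i=1\}$ outside an event of posterior probability $Ce^{-cN}$.

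Consider one stationary transition $\lambda\to\xi\to\lambda'$, and draw the label along with $\xi$. The precisions and the label are independent given $\xi$ and $y$, so both $(\lambda,i)$ and $(\lambda',i)$ have the posterior law. The transition therefore leaves $A$ with probability at most $Ce^{-cN}$. A chain started from $\pi(\cdot\mid A)$ leaves $A$ within $m$ iterations with probability at most $Cme^{-cN}$, although $\pi(A^c)\ge c$.

Thus the Gibbs sampler needs exponentially many calls to approach this posterior. Theorem~\ref{thm:main} samples it exactly with $O(N)$ calls on average.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:grid}}\label{app:grid}

Let $h_i=t_i-t_{i-1}$. Since $L\ge4$ and $\chi'(s)=6s(1-s)$,
\begin{equation}\label{eq:gaps}
h_i\le2/L\le\rho/2,\qquad h_1=h_{L-1}\le6/L^2,\qquad\tfrac13\le h_{i+1}/h_i\le3 .
\end{equation}
For the last claim, $\chi'(s)/s$ is decreasing, so $h_{i+1}/h_i\le(2i+1)/(2i-1)$. The lower bound follows by symmetry.

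Write $\tilde\pi(\theta,\xi)=w(\theta)e^{\theta\cdot T(\xi)}$. Draw $x$ from $(r_x/S)$, then $\xi\sim Q_{\theta_x}$ and, independently, $\theta$ uniform on $O_x$. The pair $(\theta,\xi)$ has density proportional to
\[
\bar\pi(\theta,\xi)=\sum_{x:\,\theta\in O_x}\tilde\pi(\theta_x,\xi).
\]
On an interval of length $h$, a function with second derivative at least $-n$ exceeds the larger of its endpoint values by at most $nh^2/8$. This is at most $1/2$ for our cells. Applying it to $\log\tilde\pi$ in each coordinate gives $\tilde\pi\le e^{d/2}\bar\pi$. We may thus accept with the computable probability $\tilde\pi/(e^{d/2}\bar\pi)$. With $\ell=\log w+\psi$, the overall acceptance probability is
\begin{equation}\label{eq:accept}
e^{-d/2}\int_{[0,1]^d}e^{\ell(\theta)}d\theta\Big/\sum_x\mathrm{vol}(O_x)e^{\ell(\theta_x)} .
\end{equation}

For $0<i<L-1$, let $I_i$ be the interval centered at $t_i$ of length $\min\{h_i,h_{i+1}\}$. Let $I_0$ and $I_{L-1}$ be the subintervals of length $h_1/(2\kappa)$ at the two ends of $[0,1]$. Since $\psi$ is convex, $\partial_j^2\ell\ge-n$, and also $|\partial_j\ell|\le\kappa n$. Use the first bound on the centered intervals and the second at the ends. In each case, the average of $\ell$ over $I_i$ in one coordinate is at least its value at $t_i$ minus 3.

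Let $I_x=\prod_jI_{x_j}$. Iterating over the coordinates and using Jensen's inequality and \eqref{eq:gaps},
\[
\int_{I_x}e^\ell\ge e^{-3d}\,\mathrm{vol}(I_x)e^{\ell(\theta_x)}\ge e^{-3d}(4\kappa)^{-d}\,\mathrm{vol}(O_x)e^{\ell(\theta_x)} .
\]
The boxes $I_x$ have disjoint interiors, so \eqref{eq:accept} is at least $c\kappa^{-d}$.\qed

\subsection{Proof of Proposition \ref{prop:weights}}\label{app:weights}

The following is a form of path sampling (Gelman and Meng, 1998) in which two pilot calls determine the number of steps. This makes its accuracy independent of $\mu$, which is why our algorithm needs no bound on $M$.

\begin{lemma}\label{lem:segment}
Let $\theta,\theta+\Delta\in[0,1]^d$ with $\|\Delta\|_\infty\le\rho/2$. Put $\varphi(s)=\psi(\theta+s\Delta)$ and $\delta=\varphi(1)-\varphi(0)$. One can simulate variables $Y$, $Y^-$ and $Y^+$, each at cost at most $5+\varphi'(3)-\varphi'(-2)$, such that
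\begin{enumerate}
\item $\E Y=\delta$;
\item $\E\,g(Y^+)=\E[e^{Y^--\delta}g(Y^-)]$ for all measurable $g\ge0$;
\item $\E e^{|Y'-\delta|}\le11$ for each $Y'\in\{Y,Y^-,Y^+\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau(s)$ denote $\Delta\cdot T(\xi)$ for a fresh call at $\theta+s\Delta$. Then $\E\tau(s)=\varphi'(s)$ and $\E e^{z\tau(s)}=e^{\varphi(s+z)-\varphi(s)}$. Put
\[
D=\varphi'(2)-\varphi'(-1),\qquad\hat D=\tau(3)-\tau(-2),\qquad m=\lceil1+\hat D_+\rceil .
\]
Convexity of $\varphi$ gives $\E e^{-\hat D}\le e^{-D}\le1$. Hence $\E\hat D_+\le\E\hat D+1$, and $2+\E m$ is at most the stated cost. Also $D/m\le1+(D-\hat D)_+$, so
\begin{equation}\label{eq:pilot}
\E e^{D/m}\le e\,(1+\E e^{D-\hat D})\le2e .
\end{equation}

Each estimator has the form $Y'=m^{-1}\sum_{i=1}^m\tau(s_i)$ with $s_i\in[(i-1)/m,i/m]$. Use uniform points for $Y$, left endpoints for $Y^-$, and right endpoints for $Y^+$. Part 1 is immediate. Given $m$, the likelihood ratio of the calls for $Y^+$ with respect to those for $Y^-$ is $e^{Y^--\delta}$, which gives part 2. Given $m$ and the $s_i$, convexity and telescoping yield
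\begin{align*}
\log\E e^{Y'}&=\sum_i\{\varphi(s_i+1/m)-\varphi(s_i)\}\le\varphi(1+1/m)-\varphi(1/m)\le\delta+D/m,\\
\log\E e^{-Y'}&=\sum_i\{\varphi(s_i-1/m)-\varphi(s_i)\}\le\varphi(-1/m)-\varphi(1-1/m)\le-\delta+D/m .
\end{align*}
By \eqref{eq:pilot}, $\E e^{|Y'-\delta|}\le4e<11$.
\end{proof}

To prove the proposition, cut the segment from $0$ to $\theta_x$ into $m_0=\lceil2/\rho\rceil$ equal pieces and apply the lemma independently to each. Set $R_x=a_x\exp(\sum_lY_l^-)$ and $R_x^*=a_x\exp(\sum_lY_l^+)$. Part 2 gives the identity, and part 3 gives the bounds with $C_0=11^{m_0}$. The cost of each variable is at most $5m_0+2dM\le C\kappa n$.\qed

\subsection{Proof of Proposition \ref{prop:search}}\label{app:search}

We estimate $\psi$ crudely on the whole grid and then refine the estimates near a shrinking set of candidates. The estimates at different points and levels share their calls. This sharing is what avoids logarithmic factors when $d=2$.

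Regard $G$ as a lattice, with each edge $e$ oriented in the increasing direction. Let $\delta_e$ be the increment of $\psi$ along $e$. By \eqref{eq:gaps}, Lemma~\ref{lem:segment} provides an unbiased estimator $Y_e$ of $\delta_e$. Let $c_e$ be the bound on its cost given there. Write $|e-x|$ for the larger of the $\ell_\infty$ lattice distances from $x$ to the endpoints of $e$.

\begin{lemma}\label{lem:edgecost}
For all $x\in G$ and $z\ge1$, we have $\sum_{e:\,|e-x|\le z}c_e\le C\kappa Lz^{d-1}$.
\end{lemma}
\begin{proof}
Consider a grid line in direction $j$. For an edge of length $h$ on it, $c_e-5$ is $h$ times the integral of $\partial_j^2\psi$ over the edge extended by $2h$ at each end. The edges whose extensions contain a given point lie within $6/L$ of it, so their total length is at most $12/L$. The integral of $\partial_j^2\psi\ge0$ over $[-\rho,1+\rho]$ is at most $2M$. Since $n\le L^2$, the sum of $c_e$ over the line is at most $5L+24M/L\le24\kappa L$. The edges in the statement lie on at most $d(2z+1)^{d-1}$ lines.
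\end{proof}

Let $\bar\psi$ be the average of $\psi(\theta_x)$ over $G$. The next lemma uses the method of random paths; see Lyons and Peres (2016).

\begin{lemma}\label{lem:flow}
There are known numbers $\gamma_x(e)$, with $|\gamma_x(e)|\le2^d|e-x|^{1-d}$, such that
\[
\sum_e\gamma_x(e)\delta_e=\psi(\theta_x)-\bar\psi .
\]
\end{lemma}
\begin{proof}
For $0\le i\le J$, choose $x^{(i)}$ uniformly from the dyadic subcube of $G$ of side $2^i$ that contains $x$, independently over $i$. Join $x^{(i)}$ to $x^{(i-1)}$ by changing the coordinates in order. This gives a path from a uniform point of $G$ to $x$. Let $\gamma_x(e)$ be its expected signed number of crossings of $e$. The identity follows by telescoping.

The $i$th leg can use $e$ only if $|e-x|<2^i$. It must also have the correct $d-1$ coordinates transverse to $e$, which has probability at most $2^{-(i-1)(d-1)}$. Summing over these $i$ gives the bound.
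\end{proof}

For each edge, consider an infinite sequence of independent copies of $Y_e$. A copy is simulated when first needed and is then stored. Let $m$ be a large integer constant. For $1\le j\le J$ put $L_j=2^{J-j}$ and
\[
m_j(e,x)=m\bigl\lceil(L_j/|e-x|)^{1/2}\bigr\rceil .
\]
Define $\hat\psi_j(x)=\sum_e\gamma_x(e)\bar Y_e$, where $\bar Y_e$ is the average of the first $m_j(e,x)$ copies. For $j>J$ put $\hat\psi_j=\hat\psi_J$. Let $\eta_j(x)=\hat\psi_j(x)-\psi(\theta_x)+\bar\psi$ denote the error.

\begin{lemma}\label{lem:levels}
The constant $m$ can be chosen so that, for all $j\ge1$ and $x\in G$,
\begin{equation}\label{eq:tail}
\Pr(|\eta_j(x)|>j/32)\le2e^{-(d+1)j}.
\end{equation}
Computing $\hat\psi_J$ on all of $G$ costs at most $C\kappa L^d$. After that, computing one $\hat\psi_j(x)$ costs at most $C\kappa L^d2^{-j}$, conditionally on the past.
\end{lemma}
\begin{proof}
Expanding the exponential and using Lemma~\ref{lem:segment} gives $\E e^{t(Y_e-\delta_e)}\le e^{11t^2}$ for $|t|\le1$. There are at most $Cz^{d-1}$ edges with $|e-x|=z$. As $d\ge2$, for $j\le J$ we have
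\[
\sum_e\frac{\gamma_x(e)^2}{m_j(e,x)}\le\frac Cm\sum_{z=1}^{L}\frac1z\min\{1,(z/L_j)^{1/2}\}\le\frac{Cj}m .
\]
Take $t=32(d+2)$ and $m\ge2^dt$. By independence, $\E e^{\pm t\eta_j(x)}\le e^{Ct^2j/m}$, which is at most $e^j$ for large $m$. This remains true for $j>J$. Markov's inequality gives \eqref{eq:tail}.

The estimator $\hat\psi_J$ uses $m$ copies on each edge, so Lemma~\ref{lem:edgecost} bounds its cost. Further copies for $\hat\psi_j(x)$ are needed only when $|e-x|<L_j$, and at most $m(L_j/|e-x|)^{1/2}$ of them. Grouping the edges dyadically, their cost is at most
\[
C\sum_{l:\,2^l\le L_j}(L_j/2^l)^{1/2}\,\kappa L\,2^{l(d-1)}\le C\kappa LL_j^{d-1}\le C\kappa L^d2^{-j}.\qedhere
\]
\end{proof}

We can now define \textsc{Search}. Let $\hat F_j(x)=\log(a_x/U_x)+\hat\psi_j(x)$ and $A_J=G$. For $j=J,\dots,1$, let $A_{j-1}$ consist of the $x\in A_j$ such that
\begin{equation}\label{eq:keep}
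\hat F_j(x)\ge\max_{A_j}\hat F_j-j/16 .
\end{equation}
If there are more than $2^{(j-1)/2}$ of them, keep only the best $\lfloor2^{(j-1)/2}\rfloor$, breaking ties in a fixed order. Return the single point $\hat x$ of $A_0$. By Lemma~\ref{lem:levels}, the cost for every input is at most
\[
C\kappa L^d\Bigl(1+\sum_{j\ge1}2^{j/2}2^{-j}\Bigr)\le C\kappa n^{d/2}.
\]

For the analysis, put
\[
F(x)=\log\frac{r_x}{SU_x},\qquad F^*=\max_GF,\qquad B_j=\{x:F(x)\ge F^*-j/8\}.
\]
Note that $\hat F_j=F+\eta_j$ up to an additive constant.

\begin{lemma}\label{lem:elim}
Fix the input $U$ and an integer $i\ge1$. If $|B_j|\le2^{(j-1)/2}$ for all $j\ge i$, then $\Pr(\hat x\notin B_i)\le4e^{-i}$.
\end{lemma}
\begin{proof}
Suppose first that $i\le J$. Consider the event that $|\eta_J|\le J/32$ on $G$ and that $|\eta_j|\le j/32$ on $B_{j+1}$ for $i\le j<J$. The set used at level $j$ is nonrandom and has at most $e^{dj}$ points. By \eqref{eq:tail}, the event fails with probability at most $\sum_{j\ge i}2e^{-j}\le4e^{-i}$.

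Work on this event and let $x^*$ maximize $F$. Suppose that $j\ge i$, that $x^*\in A_j$, and that $|\eta_j|\le j/32$ on $A_j$, as is true for $j=J$. Then $x^*$ satisfies \eqref{eq:keep}, and every point satisfying \eqref{eq:keep} lies in $B_j$. The size limit therefore removes nothing, and $x^*\in A_{j-1}\subseteq B_j$. By downward induction, $\hat x\in A_{i-1}\subseteq B_i$.

If $i>J$, then $|\eta_J|=|\eta_i|\le i/32$ on $G$ except with probability $2e^{-i}$. In that case \eqref{eq:keep} at level $J$ gives $A_{J-1}\subseteq B_i$.
\end{proof}

We finish the proof of the proposition. For independent uniform $U_x$ and real $z$,
\begin{equation}\label{eq:count}
\E\,\#\{x:F(x)\ge-z\}\le e^z,\qquad
\Pr(F^*<-z)=\prod_x(1-e^zr_x/S)_+\le\exp(-e^z)\le e^{-z}.
\end{equation}
For $i\ge3$, let $\Omega_i$ be the event that
\[
\#\{x:F(x)\ge-j/4\}\le2^{(j-1)/2}-1\qquad\text{for all }j\ge i .
\]
Since $\frac12\log2-\frac14>\frac1{12}$, Markov's inequality gives $\Pr(\Omega_i^c)\le Ce^{-i/12}$.

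On $\Omega_i\cap\{F^*\ge-i/8\}$ the hypothesis of Lemma~\ref{lem:elim} holds, and $F\ge-i/4$ on $B_i$. Hence $\Pr(F(\hat x)<-i/4)\le Ce^{-i/12}$ for all $i\ge3$. This is part 1.

For part 2, fix a constant $i\ge3$ so large that the bounds $Ce^{-i/12}$ and $4e^{-i}$ are both at most $1/8$. Let $\varepsilon_0=e^{-i/8}/9$. By \eqref{eq:count}, with probability at least $3/4$ the uniform vector satisfies $\Omega_i$ and $F^*<\log8$. Now replace $U_x$ by $t\le\varepsilon_0r_x/S$. Then $F(x)\ge i/8+\log9$, so $B_i=\{x\}$. Each count in the definition of $\Omega_i$ increases by at most one and the new $F^*$ is positive, so Lemma~\ref{lem:elim} applies. Thus $\omega_x(t)\ge3/4-1/8>1/2$.\qed

\subsection{Proofs of the Lower Bounds}\label{app:lower}

Suppose that an algorithm halts almost surely under two priors $\nu$ and $\nu'$, with conditional laws $P_\lambda$ and $P'_\lambda$. The chain rule and the data processing inequality give
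\begin{equation}\label{eq:chain}
\KL(\text{output under }\nu\,\|\,\text{output under }\nu')\le\E_\nu\sum_{\text{calls}}\KL(P_\lambda\,\|\,P'_\lambda).
\end{equation}
Coupling the calls gives the same inequality for total variation distance. We also use the fact that multiplying $\nu$ by a function of $\beta$ multiplies $\pi$ and every $P_\lambda$ by that function, up to normalization.

When $Z=0$ the draws of $u$ say nothing about $\nu$, so we omit them and write $\lambda$ for $\lambda_R$. If $X=I_N$ and $\nu=\Nor_N(0,\tau I_N)$, then under $P_\lambda$
\begin{equation}\label{eq:resid}
y-\beta\sim\Nor_N(\sigma^2y/\tau,\ \sigma^2I_N),\qquad\sigma^2=(\lambda+1/\tau)^{-1}.
\end{equation}
In the reference model $\tau=N$. For ordinary $y$ we have two facts.
\begin{itemize}
\item[(a)] The posterior density of $\lambda$ is at least $c$ on $[\lambda_-,\lambda_+]$. Indeed, the derivative of the log likelihood in $t=1/\lambda$ is $-N/\{2(N+t)\}+\|y\|^2/\{2(N+t)^2\}$, which lies in $[-1/2,2]$.
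\item[(b)] There is a constant $B$ such that, for $\lambda\in[\lambda_-,\lambda_+]$, the norm $\|y-\beta\|$ is within $B$ of $\sqrt{N/\lambda}$ with $P_\lambda$-probability at least $1/2$. Indeed, the mean in \eqref{eq:resid} has norm at most $2/\lambda_-$, $\sigma=\lambda^{-1/2}+O(1/N)$, and $\E(\chi_N-\sqrt N)^2\le2$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:lower} and of Theorem \ref{thm:interval}, part 2]
Let
\[
g(\beta)=\min\{1,\ \lambda_-\|y-\beta\|^2/(2N)\}.
\]
On the event in (b), $g=\lambda_-/(2\lambda)+O(N^{-1/2})$. Applying (a) to the first and last thirds of $[\lambda_-,\lambda_+]$ shows that $\Var_\pi g\ge c$ for large $N$. On the other hand, for every $\lambda>0$, the Gaussian Poincar\'e inequality gives
\[
\Var_{P_\lambda}g\le\sigma^2\,\frac{2\lambda_-}N\,\Pr\Bigl(\sigma^2\chi_N^2\le\frac{2N}{\lambda_-}\Bigr)\le\frac4{N-2}.
\]
Here we used that a noncentral chi-square variable stochastically dominates a central one, and that $\E\chi_N^{-2}=1/(N-2)$.

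For $0<a\le1$ let $\nu_a\propto e^{ag}\nu$, with posterior $\pi_a$ and conditional laws $P_\lambda^a$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\KL(P_\lambda\,\|\,P_\lambda^a)=\log\E_{P_\lambda}e^{a(g-\E_{P_\lambda}g)}\le\frac{4a^2}{N-2}.
\]
Since $d\pi_z/d\pi\ge e^{-1}$ for $0\le z\le1$, there is a constant $c_0>0$ with
\[
\E_{\pi_a}g-\E_\pi g=\int_0^a\Var_{\pi_z}g\,dz\ge c_0a .
\]

For Theorem~\ref{thm:lower}, take $a=1$ and $\delta=c_0/4$. The two output laws are at least $c_0/2$ apart in total variation. Pinsker's inequality and \eqref{eq:chain} give cost at least $cN$.

For Theorem~\ref{thm:interval}, take $a=3\varepsilon/c_0$. The event $|\bar g-\E_\pi g|\le\varepsilon$ has probability at least $1-\alpha$ under $\nu$ and at most $\alpha$ under $\nu_a$. The left side of \eqref{eq:chain} is then at least $(1-2\alpha)\log\{(1-\alpha)/\alpha\}\ge c\log(1/\alpha)$, and the bound follows.
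\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:d}]
By (a) and (b), for every $z\in[\sqrt{N/\lambda_+},\sqrt{N/\lambda_-}]$ the posterior probability that $\|y-\beta\|$ is within $B+1$ of $z$ is at least $c/\sqrt N$. Choose at least $c\sqrt N$ disjoint intervals of this kind. Requiring each of the $d$ residual norms to lie in one of them gives disjoint events $A_1,\dots,A_K$, with $K\ge cN^{d/2}$ and $\pi(A_i)\ge cN^{-d/2}$.

Let $\nu_i\propto(1+N^dI_{A_i})\nu$. For large $N$ its posterior gives $A_i$ probability at least $3/4$, so the output under $\nu_i$ lies in $A_i$ with probability at least $1/2$. The total variation distance between calls at $\lambda$ under $\nu$ and $\nu_i$ is at most
\[
D_i(\lambda)=\min\{1,N^dP_\lambda(A_i)\}.
\]

We claim that $\sum_iD_i(\lambda)\le C(\log N)^{d/2}$ for every $\lambda$. If some copy has $\sigma^2>8/\lambda_-$, then $P_\lambda(\bigcup_iA_i)\le\Pr(\chi_N^2\le N/4)\le e^{-cN}$. Otherwise, by Gaussian concentration, all $d$ residual norms are within $C\sqrt{\log N}$ of their means except with probability $N^{-d}$. This region meets at most $C(\log N)^{d/2}$ of the $A_i$, and the others contribute at most 1 to the sum. The claim follows.

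The coupling form of \eqref{eq:chain} gives
\[
\tfrac12\le\Pr\nolimits_\nu(\text{output}\in A_i)+\E_\nu\sum_{\text{calls}}D_i(\lambda).
\]
Summing over $i$ yields $K/2\le1+C(\log N)^{d/2}\times\text{cost}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gamma}}\label{app:gamma}

Let $a$ be the shape of the gamma prior. Constants here may depend on $N$ and on that prior. We consider $y$ with $\|y\|^2\le4N\tau$, an event of probability at least $1/2$ for large $\tau$. For $s\ge1$ put
\[
A_s=\{\beta:e^s\le\|y-\beta\|^2\le2e^s\},\qquad\nu_s\propto(1+e^{2as}I_{A_s})\nu .
\]
If $P$ is either $\pi$ or $P_\lambda$, and $P^s$ is its counterpart under $\nu_s$, then
\[
\KL(P\,\|\,P^s)=\log\{1+e^{2as}P(A_s)\}-P(A_s)\log(1+e^{2as}).
\]

The likelihood of $\lambda$, divided by its value at $\lambda=\infty$, is at most $e^{2N}$ and tends to one as $\tau\to\infty$, uniformly over these $y$. With \eqref{eq:resid}, this shows that $\pi(A_s)$ tends uniformly to the prior probability that $\chi_N^2/\lambda\in[e^s,2e^s]$. That probability lies between two constant multiples of $e^{-as}$. Hence there is $s_0\ge1$ such that, for each $s\ge s_0$, we have $\KL(\pi\,\|\,\pi^s)\ge as/2$ once $\tau$ is large.

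The mean in \eqref{eq:resid} has norm at most $2\sqrt N\sigma$, because $\sigma^2\le\tau$. Markov's inequality and the bound on the normal density give
\[
P_\lambda(A_s)\le C\min\{(\sigma^2e^{-s})^{4a},\ (e^s/\sigma^2)^{N/2}\}.
\]
So $\KL(P_\lambda\,\|\,P_\lambda^s)\le Ce^{-as}$ unless $\log\sigma^2\in[s/4,(1+6a)s]$, and it is always at most $Cs$. These intervals are disjoint for $s_i=s_0(5+24a)^i$, $i\ge1$. Therefore
\[
\sum_{i\ge1}s_i^{-1}\KL(P_\lambda\,\|\,P_\lambda^{s_i})\le C\qquad\text{for every }\lambda .
\]
Fix $K$, apply \eqref{eq:chain} with $\nu'=\nu_{s_i}$, divide by $s_i$, and sum over $i\le K$. For large $\tau$ the cost is at least $aK/(2C)$. Since $K$ is arbitrary, the result follows.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abrahamsen, T. and Hobert, J. P. (2017). Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. \emph{Bernoulli} 23.

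Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52.

Chen, Y. and Ghahramani, Z. (2016). Scalable discrete sampling as a multi-armed bandit problem. \emph{Proc. ICML}.

Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. \emph{Phys. Rev. E} 60.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM} 54.

Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. \emph{Electron. J. Stat.} 6.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.} 13.

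Gon\c calves, F. B., {\L}atuszy\'nski, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.} 31.

Harris, D. G. and Kolmogorov, V. (2020). Parameter estimation for Gibbs distributions. arXiv:2007.10824.

Huber, M. (2015). Approximation algorithms for the normalizing constant of Gibbs distributions. \emph{Ann. Appl. Probab.} 25.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25. arXiv:1308.1562.

Jin, Z. and Hobert, J. P. (2022). Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. \emph{Stochastic Process. Appl.} 148.

Johnson, A. A. and Jones, G. L. (2010). Gibbs sampling for a Bayesian hierarchical general linear model. \emph{Electron. J. Stat.} 4. arXiv:0712.3056.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. \emph{Proc. COLT}. arXiv:1608.04223.

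Lee, A., Doucet, A. and {\L}atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

Maddison, C. J., Tarlow, D. and Minka, T. (2014). A$^*$ sampling. \emph{Advances in Neural Information Processing Systems} 27.

Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.

Neal, R. M. (2001). Annealed importance sampling. \emph{Stat. Comput.} 11.

Rom\'an, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.} 40.

Rom\'an, J. C. and Hobert, J. P. (2015). Geometric ergodicity of Gibbs samplers for Bayesian general linear mixed models with proper priors. \emph{Linear Algebra Appl.} 473.

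Wolfinger, R. D. and Kass, R. E. (2000). Nonconjugate Bayesian analysis of variance component models. \emph{Biometrics} 56.

\endgroup
\end{document}
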